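# Sharp High Reynolds Number Laws for Vorticity Minimization by Heating in the 3-D Boussinesq Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth steady force stirs a Boussinesq fluid in a bounded three-dimensional Lipschitz container with no-slip walls. We study the least time-averaged squared vorticity that can be achieved with a time-dependent distributed heat source of unrestricted size, as the viscosity $\nu$ tends to zero. It is of order $1/\nu$ if the container is a solid of revolution about a vertical axis and the force has a net torque about that axis. Otherwise it is $O(\log(1/\nu))$, and this order is exact for an open dense set of the remaining forces. For forces vanishing on the wall, the only possible orders are $0$, $1$, $\log(1/\nu)$, and $1/\nu$, and each case is characterized. For each $\nu$, the upper bound is achieved by one smooth time-periodic source for all Leray–Hopf solutions and all initial data.

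## 1. INTRODUCTION

This article asks how much of the vorticity of a forced viscous flow can be removed by heating and cooling the fluid. Lee and Imanuvilov [15] studied the minimization of vorticity by thermal controls for planar stationary flows. They proved that optimal controls exist and derived an optimality system. Our subject is the optimal value itself, in three dimensions and at high Reynolds number.

The state equations are

$$\partial_t u-\nu\Delta u+(u\cdot\nabla)u+\nabla p=Te_3+f,\qquad \nabla\cdot u=0\qquad\text{in }\Omega, \tag{1.1}$$

$$\partial_t T-\kappa\Delta T+u\cdot\nabla T=Q\qquad\text{in }\Omega, \tag{1.2}$$

with

$$u=0\ \text{ on }\partial\Omega,\qquad T=h\ \text{ on }\Gamma_D,\qquad \frac{\partial T}{\partial n}=g\ \text{ on }\Gamma_N. \tag{1.3}$$

Here $\Omega\subset\mathbb R^3$ is a bounded connected Lipschitz domain, $\Gamma_D\subset\partial\Omega$ has positive area, $\Gamma_N=\partial\Omega\setminus\Gamma_D$, and $e_3$ is the vertical unit vector. The conductivity $\kappa>0$ and the data $f\in C^\infty(\bar\Omega)$, $h\in H^{1/2}(\partial\Omega)$, $g\in L^2(\Gamma_N)$ are fixed and independent of time. The control is the heat source $Q(x,t)$, and the functional to be minimized is

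$$\mathcal E(u)=\limsup_{t\to\infty}\frac1t\int_0^t\!\!\int_\Omega|\nabla\times u|^2\,dx\,dt'. \tag{1.4}$$

No restriction is placed on the size of $Q$. A lower bound for (1.4) is therefore a limitation of heating as a mechanism.

Our starting point is the step (4.42)–(4.45) of [15]: in the plane, a solenoidal field that is orthogonal to gravity and vanishes on the wall is zero. In three dimensions such fields form an infinite-dimensional space. Buoyancy does not act on them, so the corresponding part of $f$ must be balanced by viscous stress or by Reynolds stress. Both require vorticity.

We determine how much is required (Theorem 3.2). Suppose first that $\Omega$ is a solid of revolution about a vertical axis and $f$ has torque $M\ne0$ about that axis. Then the optimal value is comparable to $|M|^{3/2}/\nu$. The least possible dissipation rate $\nu\mathcal E$ thus stays between two positive constants as $\nu\to0$.

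In every other case the optimal value is $O(\log(1/\nu))$, and generically it has exactly this order. For a class of containers that includes all convex ones, we identify the coefficient of the logarithm up to constants depending only on $\Omega$. It is the part of the force on the wall that pressure and buoyancy cannot balance. By comparison, the bound $\mathcal E=O(\nu^{-2})$ for unheated flows cannot be improved in general (Section 5.3).

Optimal control of thermally convected flows has been studied mainly through existence theorems, optimality conditions, stability, and computation; see [1, 2, 12, 13, 15]. Controllability with few scalar controls is treated in [4, 6, 17]. The exceptional role of a circular cylinder for the linear Stokes system was found in [16]. To our knowledge, the dependence of the optimal value of (1.4) on the viscosity has not been determined before.

Our lower bounds use test fields in the manner of the background method [5, 11]; see also [18]. In particular, the lower bound of order $1/\nu$ is an analogue of the bound for channel flow in [5]. Flows that nearly or fully saturate bounds of this kind were constructed for the transport of a passive scalar in [14, 19]. We borrow from them the idea of eddies that become finer toward the wall. In those works the velocity is prescribed, whereas here it must solve (1.1) with a vertical control force and arbitrary initial data.

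The use of fast oscillations to generate forces in uncontrolled directions goes back to [3], and the cancellation of a prescribed stress by oscillations is central to [8]. Stabilization by oscillating forces on the torus is studied in [7]. The two main new ingredients here are an exact representation of any smooth local stress by motions that buoyancy can drive (Lemma 5.1), and an open-loop realization of these motions for every weak solution (Theorem 4.1).

After fixing notation, we define weak solutions in Section 2. Section 3 states the optimization problem and the main theorem, and proves the lower bounds. Section 4 constructs the heat sources. Section 5 constructs the stresses, proves the upper bounds, and ends with some remarks.

### 1.1. Notation

The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, for scalars, vectors, and tensors alike. The space $C^\infty(\bar\Omega)$ consists of restrictions of smooth functions on $\mathbb R^3$. We put

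$$V=\{u\in H^1_0(\Omega)^3:\nabla\cdot u=0\},\qquad H^1_D=\{w\in H^1(\Omega):w=0\text{ on }\Gamma_D\}.$$

Both spaces are normed by the $L^2$ norm of the gradient, and $H$ is the closure of $V$ in $L^2$. Recall that $\|\nabla\times u\|=\|\nabla u\|$ on $V$.

The space of horizontal fields and its dual seminorm are

$$W=\{\xi\in V:\xi_3=0\},\qquad \|F\|_*=\sup\{\langle F,\xi\rangle:\xi\in W,\ \|\nabla\xi\|\le1\}.$$

A force $\nabla\pi+\vartheta e_3$ with $\pi,\vartheta\in C^\infty(\bar\Omega)$ is called *neutral*. Its seminorm $\|\cdot\|_*$ is zero.

Let $\mathcal R$ be the six-dimensional space of rigid fields $a+b\times x$. A field $F$ is *balanced* if $(F,k)=0$ for all $k\in\mathcal R$, that is, if its resultant and torque vanish.

We write $D\xi=\frac12(\nabla\xi+\nabla\xi^T)$, $\nabla^\perp=(-\partial_2,\partial_1,0)$, $d(x)=\operatorname{dist}(x,\partial\Omega)$, and

$$[G]_{l,r}=\max_{0\le j\le l}r^j\|\nabla^jG\|_{L^\infty}.$$

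Since $\Omega$ is Lipschitz, the set $\{x\in\Omega:d(x)\le\delta\}$ has measure at most $C\delta$, and Hardy's inequality $\|u/d\|\le C\|\nabla u\|$ holds on $H^1_0(\Omega)$.

## 2. WEAK SOLUTIONS OF THE BOUSSINESQ EQUATIONS

### 2.1. The Weak Formulation

Let $T_b\in H^1(\Omega)$ be the harmonic function satisfying the thermal conditions in (1.3) in the weak sense, and put $\Theta=T-T_b$. Let $Q\in L^2_{\rm loc}([0,\infty);L^2(\Omega))$.

A *weak solution* is a pair $(u,T)$ with the following properties. The pair $(u,\Theta)$ is weakly continuous from $[0,\infty)$ into $H\times L^2$ and belongs to $L^2_{\rm loc}([0,\infty);V\times H^1_D)$. It satisfies

$$\frac d{dt}(u,\xi)+\nu(\nabla u,\nabla\xi)-(u\otimes u,\nabla\xi)=(f+Te_3,\xi)\qquad\forall\xi\in V, \tag{2.1}$$

$$\frac d{dt}(\Theta,w)+\kappa(\nabla\Theta,\nabla w)-(Tu,\nabla w)=(Q,w)\qquad\forall w\in H^1_D. \tag{2.2}$$

Finally, for almost every $s$ and all $t\ge s$,

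$$\begin{aligned}
\tfrac12\|u(t)\|^2+\nu\int_s^t\|\nabla u\|^2&\le\tfrac12\|u(s)\|^2+\int_s^t(f+Te_3,u),\\
\tfrac12\|\Theta(t)\|^2+\kappa\int_s^t\|\nabla\Theta\|^2&\le\tfrac12\|\Theta(s)\|^2+\int_s^t\big[(Q,\Theta)+(T_bu,\nabla\Theta)\big].
\end{aligned} \tag{2.3}$$

We call such $s$ *good times*.

This is the usual Leray–Hopf class, and it contains all stationary weak solutions. The Galerkin method [20, Chap. III] gives a solution for all initial data in $H\times L^2$. The only additional term is handled by the estimate

$$|(T_bu,\nabla\Theta)|\le C\|T_b\|_{L^6}\|u\|^{1/2}\|\nabla u\|^{1/2}\|\nabla\Theta\|. \tag{2.4}$$

### 2.2. Energy Estimates

Let $U(x,t)$ and $\Psi(x,t)$ be smooth and vanish for $x$ outside a compact subset of $\Omega$, with $\nabla\cdot U=0$. We call $(U,\Psi)$ a *reference pair* and set

$$\bar T=T_b+\Psi,\qquad v=u-U,\qquad\theta=T-\bar T,$$

$$r=f+\bar Te_3-\partial_tU+\nu\Delta U-(U\cdot\nabla)U,\qquad \bar Q=\partial_t\Psi-\kappa\Delta\Psi+U\cdot\nabla\bar T. \tag{2.5}$$

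Then, in $V'$ and $(H^1_D)'$ respectively,

$$\begin{aligned}
\partial_tv-\nu\Delta v+(u\cdot\nabla)v+(v\cdot\nabla)U&=r+\theta e_3,\\
\partial_t\theta-\kappa\Delta\theta+u\cdot\nabla\theta+v\cdot\nabla\bar T&=Q-\bar Q.
\end{aligned} \tag{2.6}$$

**LEMMA 2.1.** *For every good time $s$ and all $t\ge s$,*

$$\tfrac12\|v(t)\|^2+\nu\int_s^t\|\nabla v\|^2\le\tfrac12\|v(s)\|^2+\int_s^t\big(r+\theta e_3-(v\cdot\nabla)U,\,v\big), \tag{2.7}$$

$$\tfrac12\|\theta(t)\|^2+\kappa\int_s^t\|\nabla\theta\|^2\le\tfrac12\|\theta(s)\|^2+\int_s^t\big[(Q-\bar Q,\theta)+(\bar Tv,\nabla\theta)\big]. \tag{2.8}$$

*Proof.* Expand $\|u-U\|^2$ and $\|\Theta-\Psi\|^2$. Use (2.3) for the squares of $u$ and $\Theta$. For the cross terms, test (2.1) and (2.2) with $U$ and $\Psi$. The transport terms are then simplified by the identities

$$(u\otimes u,\nabla U)=((u\cdot\nabla)U,v),\qquad (Tu,\nabla\theta)=(\bar Tv,\nabla\theta)-(U\cdot\nabla\bar T,\theta).\qquad∎$$

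**LEMMA 2.2.** *Let $Y=\|u\|^2+\|T-T_b\|^2$. There are $\lambda,C_0>0$, independent of $Q$ and of the solution, with the following property. If $s$ is a good time and $\|Q\|\le q$ on $[s,t]$, then*

$$Y(t)\le C_0\big(Y(s)e^{-\lambda(t-s)}+1+q^2\big), \tag{2.9}$$

$$\int_s^t\|\nabla u\|^2\le C_0\big(Y(s)+(1+q^2)(1+t-s)\big). \tag{2.10}$$

*Proof.* Take $U=0$ and a time-independent $\Psi\in C_c^\infty(\Omega)$ with $\|\bar T\|_{L^3}\le\sigma\le1$. Lemma 2.1 and the inequalities of Poincaré, Sobolev, and Young give

$$\|u(t)\|^2+\nu\int_s^t\|\nabla u\|^2\le\|u(s)\|^2+C_1\int_s^t(1+\|\nabla\theta\|^2),$$

$$\|\theta(t)\|^2+\kappa\int_s^t\|\nabla\theta\|^2\le\|\theta(s)\|^2+\int_s^t\big[C_\sigma(1+q^2)+C_1\sigma^2\|\nabla u\|^2\big],$$

with $C_1$ independent of $\sigma$. Put $b=2C_1/\kappa$ and choose $\sigma$ so that $bC_1\sigma^2\le\nu/2$. Then $Z=\|u\|^2+b\|\theta\|^2$ satisfies

$$Z(t)+\lambda\int_s^t(Z+\|\nabla u\|^2)\le Z(s)+C(1+q^2)(t-s)$$

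for some $\lambda>0$. This gives (2.10).

The same inequality holds starting from every good time in the interval. Hence $e^{\lambda t}\big(Z(t)-C(1+q^2)/\lambda\big)$ is nonincreasing on the set of those times. This gives (2.9) at good times, and weak lower semicontinuity gives it at all times. ∎

## 3. THE OPTIMIZATION PROBLEM AND LOWER BOUNDS FOR ITS VALUE

### 3.1. The Optimization Problem

Weak solutions are not known to be unique, and their long-time behavior may depend on the initial data. We therefore use both a best-case and a worst-case value.

Let $\mathcal S(Q)$ be the set of all weak solutions with source $Q$ and arbitrary initial data. Let $\mathcal Q$ be the set of smooth time-periodic functions on $\Omega\times\mathbb R$ that vanish for $x$ outside a compact subset of $\Omega$. Define

$$m_-(\nu)=\inf_{Q\in L^2_{\rm loc}([0,\infty);L^2)}\ \inf_{\mathcal S(Q)}\mathcal E(u),\qquad m_+(\nu)=\inf_{Q\in\mathcal Q}\ \sup_{\mathcal S(Q)}\mathcal E(u).$$

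Clearly $m_-\le m_+$.

Two quantities govern these values. If $\Omega$ is invariant under all rotations about the vertical axis through a point $x_0$, put

$$M(f)=\int_\Omega f\cdot\big(e_3\times(x-x_0)\big)\,dx.$$

If there is no such axis, put $M(f)=0$. The second quantity is

$$K(f)=\inf\Big\{\int_{\partial\Omega}|F|\,ds:\ F\text{ is balanced and }F-f\text{ is neutral}\Big\}.$$

**LEMMA 3.1.** *The axis, if it exists, is unique. Moreover, $K(f)<\infty$ if and only if $M(f)=0$.*

*Proof.* Let $\mathcal R_0$ consist of the rigid fields orthogonal to all neutral forces. Since $\mathcal R$ is finite-dimensional, $f$ can be balanced by adding a neutral force exactly when $f\perp\mathcal R_0$.

A rigid field $k$ lies in $\mathcal R_0$ exactly when $k_3=0$ and $k\cdot\nabla1_\Omega=0$ in distributions. The first condition says that $k$ generates a horizontal translation or a rotation about a vertical axis. The second says that its flow preserves $\Omega$. Nonzero translations are excluded because $\Omega$ is bounded. Two different axes are excluded because the difference of their generators would be a nonzero translation. ∎

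One assertion below needs a geometric hypothesis. We call $\Omega$ *retractable* if there is a smooth vector field $X$ on $\mathbb R^3$, with $X_3$ depending only on $x_3$, whose flow $\Phi_\delta$ satisfies

$$\operatorname{dist}\big(\Phi_\delta(\bar\Omega),\mathbb R^3\setminus\Omega\big)\ge2c_0\delta \tag{3.1}$$

for some $c_0>0$ and all small $\delta>0$.

Convex domains are retractable: take $X=x_0-x$ with $x_0\in\Omega$. So is every smooth domain for which the outward normals $e_3$ and $-e_3$ never occur at the same height. In that case extend $n$ smoothly and take $X=a(x_3)e_3-b(n_1,n_2,0)$, where $a=\mp1$ at the heights where $n=\pm e_3$. For large $b$ we have $X\cdot n<0$ on $\partial\Omega$.

**THEOREM 3.2.** *Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain. There are constants $c,C>0$, depending only on $\Omega$, such that the following hold for every $f\in C^\infty(\bar\Omega)$.*

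*(a) If $M(f)\ne0$, then for all sufficiently small $\nu$,*

$$c\,\frac{|M(f)|^{3/2}}{\nu}\le m_-(\nu)\le m_+(\nu)\le C\,\frac{|M(f)|^{3/2}}{\nu}.$$

*(b) If $M(f)=0$, then*

$$\limsup_{\nu\to0}\frac{m_+(\nu)}{\log(1/\nu)}\le CK(f)<\infty.$$

*If in addition $\Omega$ is retractable, then*

$$\liminf_{\nu\to0}\frac{m_-(\nu)}{\log(1/\nu)}\ge cK(f).$$

*(c) Whether or not $\Omega$ is retractable, $\liminf_{\nu\to0}m_-(\nu)/\log(1/\nu)>0$ provided that*

$$\int_\Omega\psi\,(\nabla\times f)_3\,dx\ne0\quad\text{for some }\psi\in\{1,\ x_1,\ x_2,\ x_1^2+x_2^2\}. \tag{3.2}$$

*(d) If $f$ differs by a neutral force from a balanced field vanishing on $\partial\Omega$, then $m_+$ is bounded on $(0,1]$.*

*(e) If $\|f\|_*=0$, then $m_+(\nu)=0$ for all $\nu$. Otherwise $m_-$ is bounded away from zero on $(0,1]$.*

Condition (3.2) holds on an open dense subset of $\{f:M(f)=0\}$ in the $C^\infty$ topology. Indeed, the functional with $\psi=1$ is continuous, and it is nonzero at $e_3\times x$. Adding a compactly supported field makes $M$ vanish without changing this functional.

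For forces vanishing on the wall, the classification is complete. Write

$$L(f)=\int_\Omega(f_1,\ f_2,\ x_1f_2-x_2f_1)\,dx$$

for the horizontal resultant and the vertical torque.

**COROLLARY 3.3.** *If $f\in C^\infty(\bar\Omega)$ vanishes on $\partial\Omega$, then both $m_-$ and $m_+$ have the following exact order as $\nu\to0$.*

| Condition | Order |
|---|---|
| $\Vert f\Vert_*=0$ | $0$ |
| $\Vert f\Vert_*\neq0$ and $L(f)=0$ | $1$ |
| $L(f)\ne0$ and $M(f)=0$ | $\log(1/\nu)$ |
| $M(f)\ne0$ | $1/\nu$ |

*Proof.* Integration by parts shows that (3.2) is equivalent to $L(f)\ne0$. If $L(f)=0$, then $f$ is orthogonal to all horizontal rigid fields. These are exactly the rigid fields orthogonal to every $\vartheta e_3$ with $\vartheta\in C_c^\infty(\Omega)$. Hence $f+\vartheta e_3$ is balanced for some such $\vartheta$, and (d) applies. The table now follows from Theorem 3.2. ∎

### 3.2. The Lower Bounds

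**LEMMA 3.4.** *Suppose $m_-=m_-(\nu)$ is finite. For every $\xi\in W$,*

$$|(f,\xi)|\le2\nu\,m_-^{1/2}\|D\xi\|+C\,m_-\min\big\{\|D\xi\|,\ \|d^2D\xi\|_{L^\infty}\big\}, \tag{3.3}$$

*where $C$ depends only on $\Omega$.*

*Proof.* Take a weak solution with $\mathcal E(u)<\infty$. There are times $t_j\to\infty$ at which $\|u(t_j)\|$ is bounded. Average (2.1) over $[0,t_j]$. The buoyancy term vanishes, and the contribution of the time derivative tends to zero.

We have $(\nabla u,\nabla\xi)=2(\nabla u,D\xi)$ and $(u\otimes u,\nabla\xi)=(u\otimes u,D\xi)$. The last expression is bounded both by $\|u\|_{L^4}^2\|D\xi\|$ and by $\|u/d\|^2\|d^2D\xi\|_{L^\infty}$. The inequalities of Sobolev and Hardy give (3.3) with $\mathcal E(u)$ in place of $m_-$. Now take the infimum. ∎

**LEMMA 3.5.** *Suppose that for small $\delta>0$ there are smooth fields $\xi_\delta\in W$ such that $(f,\xi_\delta)\to\ell$ as $\delta\to0$, and*

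$$|D\xi_\delta|\le A\delta^{-2}\ \text{ where }d\le A\delta,\qquad |D\xi_\delta|\le A'\delta\ \text{ where }d>A\delta.$$

*Then $\liminf_{\nu\to0}m_-(\nu)/\log(1/\nu)\ge c|\ell|$, where $c>0$ depends only on $\Omega$ and $A$.*

*Proof.* Let $\xi$ be the arithmetic mean of the $\xi_\delta$ over the dyadic numbers $\delta\in[\nu^{1/2},\nu^{1/4}]$. The number of terms is comparable to $\log(1/\nu)$. At every point, for small $\nu$,

$$\sum_\delta d^2|D\xi_\delta|\le A\sum_{\delta\ge d/A}\frac{d^2}{\delta^2}+CA'\nu^{1/4}\le2A^3.$$

Also $\|D\xi_\delta\|\le C\delta^{-3/2}\le C\nu^{-3/4}$. Thus (3.3) gives

$$|\ell|-o(1)\le C\nu^{1/4}m_-^{1/2}+\frac{Cm_-}{\log(1/\nu)}.$$

The first term on the right tends to zero along any sequence on which $m_-/\log(1/\nu)$ is bounded. ∎

*Proof of the lower bounds in Theorem 3.2.* For (e), apply (3.3) to one fixed $\xi\in W$ with $(f,\xi)\ne0$.

Let $\omega_\delta$ be the indicator of $\{x\in\Omega:d>2\delta/3\}$, mollified with a radial kernel at scale $\delta/3$. Then $\omega_\delta\in C_c^\infty(\Omega)$, $\omega_\delta=1$ where $d\ge\delta$, and $|\nabla^j\omega_\delta|\le C_j\delta^{-j}$.

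For (c), take $\xi_\delta=\nabla^\perp(\omega_\delta\psi)$. The field $\nabla^\perp\psi$ is rigid, so $D\xi_\delta=0$ where $d>\delta$. Moreover,

$$(f,\xi_\delta)=-\int_\Omega\omega_\delta\psi\,(\nabla\times f)_3\,dx.$$

Lemma 3.5 applies with $\ell\ne0$.

For (a), take $\xi=\omega_\delta\,e_3\times(x-x_0)$. It belongs to $W$ because $\omega_\delta$ is rotation invariant. Its symmetric gradient is bounded by $C/\delta$ and vanishes where $d>\delta$. Writing $M=M(f)$, we obtain

$$|M|-O(\delta)\le C\nu\,m_-^{1/2}\delta^{-1/2}+C\delta\,m_-.$$

Choose $\delta=\nu|M|^{-1/2}$ and put $y=\nu m_-|M|^{-3/2}$. Then $1-o(1)\le C(y^{1/2}+y)$, so $y\ge c$ for small $\nu$.

It remains to treat (b). By Lemma 3.1, $K$ is a finite seminorm on the space $\mathcal X=\{F\in C^\infty(\bar\Omega):M(F)=0\}$. This space contains all balanced fields and all neutral forces. The Hahn–Banach theorem gives a linear functional $\Lambda$ on $\mathcal X$ with $\Lambda(f)=K(f)$ and $|\Lambda|\le K$. In particular, $\Lambda$ vanishes on neutral forces.

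For balanced $F$ we have $|\Lambda(F)|\le\|F\|_{L^1(\partial\Omega)}$. Hence there is $\zeta\in L^\infty(\partial\Omega)^3$, with $|\zeta|\le1$, that represents $\Lambda$ on balanced fields. The difference of the two functionals vanishes on all balanced fields, so it equals $(\cdot,k)$ for some $k\in\mathcal R$. Thus $\Lambda$ is given by the vector measure

$$\mu=k\,1_\Omega\,dx+\zeta\,ds|_{\partial\Omega}.$$

We move this measure into $\Omega$ by setting

$$\langle\mu_\delta,F\rangle=\big\langle\mu,(\nabla\Phi_\delta)^T\,F\circ\Phi_\delta\big\rangle,$$

where $\nabla\Phi_\delta$ is the Jacobian matrix. The operation on $F$ maps gradients to gradients. It also maps vertical fields to vertical fields, because the third component of $\Phi_\delta$ depends only on $x_3$. Therefore $\mu_\delta$ is solenoidal and horizontal.

Let $\xi_\delta$ be the mollification of $\mu_\delta$ at scale $c_0\delta$. By (3.1), $\xi_\delta\in W\cap C_c^\infty(\Omega)^3$. Also $(f,\xi_\delta)\to\langle\mu,f\rangle=K(f)$.

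The singular part of $\mu_\delta$ is carried by $\Phi_\delta(\partial\Omega)$. Its mass in any ball of radius $c_0\delta$ is at most $C\delta^2$, with $C$ independent of $f$. The remaining part has density $k_\delta1_{\Phi_\delta(\Omega)}$, where $k_\delta=k+O(\delta)$ in $C^1$. Consequently

$$|\nabla\xi_\delta|\le C\delta^{-2}+C_k\delta^{-1}.$$

If $d(x)>A\delta$, with $A$ large and independent of $f$, then $B(x,c_0\delta)\subset\Phi_\delta(\Omega)$. At such points $D\xi_\delta=O(\delta)$, since $Dk=0$. Lemma 3.5 applies for small $\delta$ with $A$ depending only on $\Omega$ and the chosen field $X$. ∎

## 4. THE CONSTRUCTION OF HEAT SOURCES

### 4.1. The Cost of a Stress

For a scalar function $\varphi$ define the poloidal field

$$U[\varphi]=\nabla\partial_3\varphi-(\Delta\varphi)e_3.$$

It is solenoidal and differs from a vertical field by a gradient, so buoyancy can drive it directly. Let $\mathcal P$ be the closure in $V$ of $\{U[\varphi]:\varphi\in C_c^\infty(\Omega)\}$.

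For a symmetric tensor field $S\in L^2(\Omega)$ define

$$\operatorname{cost}(S)=\inf\Big\{\sum_n\|\nabla U_n\|^2:\ U_n\in\mathcal P,\ \ \Big(\sum_nU_n\otimes U_n-S,\nabla\xi\Big)=0\ \ \forall\xi\in W\Big\}. \tag{4.1}$$

The infimum is over finite or countable families for which the first sum is finite. The second sum then converges in $L^2$, because $V\subset L^4$. The cost is subadditive and positively homogeneous.

**THEOREM 4.1.** *For every $\nu>0$ and every symmetric $S\in L^2(\Omega)$,*

$$m_+(\nu)\le2\operatorname{cost}(S)+2\nu^{-2}\|f-\nabla\cdot S\|_*^2. \tag{4.2}$$

The source will drive the fields $U_n$ at distinct high frequencies. It will also impose a strong stable stratification, which limits the effect of velocity disturbances on the temperature. The buoyancy frequency is chosen below half of the lowest driving frequency. The next lemma shows that this excludes resonance.

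### 4.2. An Averaging Lemma

Put $\mathbb H=H\times L^2(\Omega)$ and $\mathbb V=V\times H^1_D$. The embedding $\mathbb V\subset\mathbb H$ is compact and dense.

**LEMMA 4.2.** *Let $J$ be a linear operator on $\mathbb H$ with $\|J\|\le1$. Let $B$ be a bounded bilinear form and $l$ a bounded linear form on $\mathbb H$, both complex-valued. Fix a nonzero integer $j$ and $A>0$. Then*

$$\int_Ie^{ijt/\varepsilon}\big(B(z,z)+l(z)\big)\,dt\to0\qquad\text{as }\varepsilon\to0,$$

*uniformly over intervals $I$ of length at most $2$ and functions $z$ satisfying*

$$z'=\frac1{4\varepsilon}Jz+G,\qquad\|z\|_{L^\infty(I;\mathbb H)}+\|z\|_{L^2(I;\mathbb V)}+\|G\|_{L^1(I;\mathbb V')}\le A.$$

*Proof.* Take an orthonormal basis of $\mathbb H$ consisting of eigenvectors of the operator defined by the inner product of $\mathbb V$. Let $P_n$ be the projection onto the first $n$ of them. Call a bilinear form $E$ *elementary* if $E=E(P_n\cdot,P_n\cdot)$ for some $n$. The norm closure $\mathcal K$ of the elementary forms consists of the forms of compact operators.

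The map

$$\mathcal LE=ijE+\tfrac14\big(E(J\cdot,\cdot)+E(\cdot,J\cdot)\big)$$

sends $\mathcal K$ into itself. It is invertible there, since $\|\mathcal L-ij\|\le\frac12<|j|$. For elementary $E$, the function $E(z,z)$ is absolutely continuous and

$$\frac d{dt}\big[\varepsilon e^{ijt/\varepsilon}E(z,z)\big]=e^{ijt/\varepsilon}(\mathcal LE)(z,z)+\varepsilon e^{ijt/\varepsilon}\big(E(G,z)+E(z,G)\big).$$

Hence $\int_Ie^{ijt/\varepsilon}(\mathcal LE)(z,z)\,dt=O(\varepsilon)$ uniformly. These forms $\mathcal LE$ are dense in $\mathcal K$, so the assertion about $B$ holds for $B\in\mathcal K$.

For general $B$, compactness of the embedding gives

$$|B(z,z)-B(P_nz,P_nz)|\le\eta_n\|z\|_{\mathbb V}^2,\qquad\eta_n\to0,$$

and the assertion follows. The linear term is treated in the same way, with the invertible map $l\mapsto ijl+\frac14l\circ J$. ∎

### 4.3. Proof of Theorem 4.1

By truncation of the sums in (4.1) and approximation in $V$, it suffices to prove the following. If $U_n=U[\varphi_n]$ with $\varphi_n\in C_c^\infty(\Omega)$, $1\le n\le n_0$, then

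$$m_+(\nu)\le2\sum_n\|\nabla U_n\|^2+2\nu^{-2}\Big\|f-\sum_n(U_n\cdot\nabla)U_n\Big\|_*^2.$$

For $T_*\in C_c^\infty(\Omega)$ put

$$r_0=f+T_*e_3-\sum_n(U_n\cdot\nabla)U_n,\qquad a=\nu^{-1}\|r_0\|_{V'}^2.$$

The annihilator in $V$ of the forces $T_*e_3$ is exactly $W$. By Hilbert space duality,

$$\inf_{T_*}\|r_0\|_{V'}=\Big\|f-\sum_n(U_n\cdot\nabla)U_n\Big\|_*.$$

We may therefore fix $T_*$ and $\eta\in(0,1)$ and prove

$$m_+(\nu)\le2\sum_n\|\nabla U_n\|^2+2(a+\eta)/\nu. \tag{4.3}$$

Constants in the rest of this proof may depend on $\nu$, the data, the $\varphi_n$, and $T_*$.

*Step 1. The reference pair.* For $0<\varepsilon<\frac14$ put $N=1/(4\varepsilon)$ and

$$U=\sqrt2\sum_n\sin(nt/\varepsilon)\,U_n,\qquad\tau=-\sqrt2\sum_nn\cos(nt/\varepsilon)\,\Delta\varphi_n.$$

Then $\partial_tU-\varepsilon^{-1}\tau e_3$ is a gradient. Choose $\Psi_\varepsilon\in C_c^\infty(\Omega)$ such that

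$$\rho=T_b+\Psi_\varepsilon-N^2x_3-T_*\qquad\text{satisfies}\qquad\|\rho\|_{L^3}\le\varepsilon,$$

and put $\Psi=\Psi_\varepsilon+\tau/\varepsilon$.

Let $\beta:\mathbb R\to[0,1]$ be smooth, with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[1,\infty)$. For $t_0\in(0,\frac14)$, to be chosen after $\varepsilon$, we use the reference pair

$$\big(\beta(t/t_0)U,\ \beta(t/t_0)\Psi\big).$$

Its source $\bar Q$, defined by (2.5), is smooth because $T_b$ is smooth inside $\Omega$. It is bounded, vanishes for $t\le0$, and vanishes for $x$ outside a compact subset of $\Omega$.

For a weak solution put

$$\vartheta=\theta/N,\qquad z=(v,\vartheta),\qquad\mathcal D=\nu\|\nabla v\|^2+\kappa\|\nabla\vartheta\|^2.$$

Poincaré's inequality gives $\mathcal D\ge\lambda_1\|z\|^2$, with $\lambda_1>0$ independent of $\varepsilon$. With $C_0$ from Lemma 2.2, fix $R$ such that

$$R^2\ge2C_0+1,\qquad\tfrac12\lambda_1R^2\ge2a+1. \tag{4.4}$$

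*Step 2. Choice of $\varepsilon$.* We claim that the following holds for small $\varepsilon$, independently of $t_0$. If $s\ge t_0$ is a good time, $\|z(s)\|\le R$, and $Q=\bar Q$ on $[s,s+2]$, then

$$\|z(t)\|^2+\int_s^t\mathcal D\le\|z(s)\|^2+a(t-s)+\eta,\qquad s\le t\le s+2. \tag{4.5}$$

On this interval $\bar T=N^2x_3+T_*+\rho+\tau/\varepsilon$. Up to a gradient, we therefore have $r=r_0+r_1+\rho e_3$, where

$$r_1=\nu\Delta U-(U\cdot\nabla)U+\sum_n(U_n\cdot\nabla)U_n.$$

Each of $U$, $\tau$, and $r_1$ is a trigonometric polynomial in $t/\varepsilon$ with zero mean. Its coefficients are smooth and independent of $\varepsilon$.

Add (2.7) and $N^{-2}$ times (2.8). The buoyancy term $N(\vartheta,v_3)$ cancels the term $-N(v_3,\vartheta)$ produced by $N^2x_3$. We obtain

$$\tfrac12\|z(t)\|^2+\int_s^t\mathcal D\le\tfrac12\|z(s)\|^2+\int_s^t\big[(r_0,v)+I_1+I_2\big], \tag{4.6}$$

where

$$I_1=(r_1,v)-((v\cdot\nabla)U,v)-4(v\cdot\nabla\tau,\vartheta),\qquad I_2=(\rho,v_3)+4\varepsilon\big((T_*+\rho)v,\nabla\vartheta\big).$$

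With constants independent of $\varepsilon$,

$$|I_2|\le C\varepsilon(1+\mathcal D),\qquad|(r_0,v)|+|I_1|\le C(1+\|z\|^2).$$

Gronwall's lemma bounds $z$ in $L^\infty(s,s+2;\mathbb H)\cap L^2(s,s+2;\mathbb V)$, uniformly for small $\varepsilon$.

Let $\Pi$ be the orthogonal projection onto $H$, and put $J(v,\vartheta)=(\Pi(\vartheta e_3),-v_3)$. Then $\|J\|\le1$, and (2.6) reads $z'=NJz+(G_1,G_2)$, with

$$G_1=\nu\Delta v-(u\cdot\nabla)v-(v\cdot\nabla)U+r_0+r_1+\rho e_3,$$

$$G_2=\kappa\Delta\vartheta-u\cdot\nabla\vartheta-4v\cdot\nabla\tau-4\varepsilon\,v\cdot\nabla(T_*+\rho).$$

The terms containing $u=U+v$ have norm at most $C\|u\|_{L^4}\|z\|_{L^4}$ in $\mathbb V'$. The last term has norm at most $C\varepsilon\|v\|_{L^6}$. Thus $(G_1,G_2)$ is uniformly bounded in $L^1(s,s+2;\mathbb V')$.

Lemma 4.2 now shows that $\int_s^tI_1\to0$ uniformly as $\varepsilon\to0$. Also $\int_s^t|I_2|=O(\varepsilon)$ and $2(r_0,v)\le\mathcal D+a$. Hence (4.6) implies (4.5) for small $\varepsilon$. We fix such an $\varepsilon$.

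Under the same hypotheses,

$$\text{there is a good time }s'\in[s+1,s+2]\text{ with }\|z(s')\|\le R. \tag{4.7}$$

Otherwise, take a good time $t\in[s+\frac32,s+2]$. The left side of (4.5) would exceed $R^2+\frac12\lambda_1R^2$, while the right side is at most $R^2+2a+1$. This contradicts (4.4).

*Step 3. Choice of $t_0$.* Suppose that $Q=\bar Q$ on $[-1,1]$ and $Y\le2C_0$ on $[-1,0]$. Take a good time $s\in[-t_0,0]$. Since $N\ge1$, we have $\|z(s)\|^2\le2C_0$.

The fields $\beta(t/t_0)U$ and $\beta(t/t_0)\Psi$ and their spatial derivatives are bounded independently of $t_0$. So is $\partial_t(\beta(t/t_0)U)$, because $U$ vanishes at $t=0$. We again add (2.7) and $N^{-2}$ times (2.8), and estimate $(\bar Tv,\nabla\vartheta)$ as in (2.4). This gives

$$\|z(t)\|^2\le2C_0+C_\varepsilon\int_s^t(1+\|z\|^2),\qquad s\le t\le2t_0,$$

with $C_\varepsilon$ independent of $t_0$. Fix $t_0$ so small that this implies $\|z\|^2\le2C_0+1\le R^2$ on $[s,2t_0]$.

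*Step 4. A periodic source for all initial data.* Let $q=\sup_t\|\bar Q(t)\|$ and $Y_1=C_0(2+q^2)$. Choose $L_2>3$ with $Y_1e^{-\lambda(L_2-3)}\le1$. For $L_1>3$ define

$$Q=\big(1-\beta(t-L_1)\big)\bar Q\qquad\text{for }0\le t\le L_1+L_2,$$

and extend $Q$ periodically. Then $Q\in\mathcal Q$.

Consider any weak solution with this source. By (2.9), $Y\le Y_1$ for all large times. The source vanishes during the last $L_2-1$ time units of each period. Apply (2.9) with zero source, starting from a good time in the first of these units. It shows that $Y\le2C_0$ during the last unit of every sufficiently late period.

Translate time so that the following period starts at $0$. Then $Q=\bar Q$ on $[-1,L_1]$. Step 3 provides a good time $s_0\in[t_0,2t_0]$ with $\|z(s_0)\|\le R$. Repeated use of (4.7) gives good times $s_0<s_1<\dots<s_k$, with increments in $[1,2]$ and $s_k\in(L_1-2,L_1]$. Summing (4.5), we get

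$$\nu\int_{s_0}^{s_k}\|\nabla v\|^2\le R^2+(a+\eta)L_1.$$

Orthogonality of the sines gives

$$\int_{s_0}^{s_k}\|\nabla U\|^2\le L_1\sum_n\|\nabla U_n\|^2+C.$$

The interval from $s_k$ to the time $s_0$ of the next period has length at most $L_2+3$. By (2.10), its contribution to $\int\|\nabla u\|^2$ is bounded independently of $L_1$ and of the solution. Therefore

$$\sup_{\mathcal S(Q)}\mathcal E(u)\le2\sum_n\|\nabla U_n\|^2+\frac{2(a+\eta)}\nu+\frac{C'}{L_1},$$

with $C'$ independent of $L_1$. Letting $L_1\to\infty$ proves (4.3). ∎

## 5. THE CONSTRUCTION OF STRESSES AND THE UPPER BOUNDS

### 5.1. Local Stresses

The sums in (4.1) are positive semidefinite and involve only poloidal fields. Nevertheless, they represent every smooth local stress exactly.

**LEMMA 5.1.** *Let $B(x_0,r)\subset\Omega$, and let $S\in C_c^\infty(B(x_0,r/2))$ be symmetric. Then*

$$\operatorname{cost}(S)\le Cr\,[S]_{5,r},$$

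*with an absolute constant $C$.*

*Proof.* We use only fields $U[\varphi]$ with $\varphi\in H^5_0(B(x_0,r))$; these belong to $\mathcal P$. We verify the identity in (4.1) for all smooth horizontal solenoidal fields $\xi$ on $\mathbb R^3$. By extension and mollification, it then holds on $W$. This formulation is invariant under translations. Under the dilation $U(x)\mapsto U(x/r)$, the quantity $\|\nabla U\|^2$ is multiplied by $r$. We may therefore work in the unit ball $B$, with the cost understood in this sense.

Give $H^5_0(B)$ the inner product $\int\nabla^5\varphi:\nabla^5\psi$, with norm $\|\cdot\|_5$. Put

$$\sigma(\varphi,\psi)=\tfrac12\big(U[\varphi]\otimes U[\psi]+U[\psi]\otimes U[\varphi]\big).$$

Let $(\psi_n)$ be any orthonormal basis of $H^5_0(B)$. For $|\alpha|\le3$, the functionals $\varphi\mapsto\partial^\alpha\varphi(x)$ are bounded uniformly in $x$, by Sobolev's embedding. Parseval's identity gives

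$$\sum_n\|\nabla U[\psi_n]\|^2\le C.$$

It also shows that

$$S_0(x)=\sum_n\sigma(\psi_n,\psi_n)(x)$$

is the Gram matrix of the three functionals $\varphi\mapsto U[\varphi]_i(x)$. In particular, $S_0$ does not depend on the basis.

Let $\mathcal G$ be the group of orthogonal maps fixing $e_3$, including reflections. It acts unitarily on $H^5_0(B)$, and $U[\varphi\circ O^{-1}]=O\,U[\varphi]\circ O^{-1}$ for $O\in\mathcal G$. Independence of the basis gives $S_0(Ox)=OS_0(x)O^T$. Hence

$$\int S_0:\nabla\xi\,dx=\int S_0:\nabla\bar\xi\,dx,\qquad\bar\xi(x)=\int_{\mathcal G}O^{-1}\xi(Ox)\,dO,$$

where $dO$ is normalized Haar measure.

The field $\bar\xi$ is smooth, horizontal, solenoidal, and equivariant. By reflection symmetry it is radial in each horizontal plane. Its flux through every horizontal circle centered on the axis is zero. Thus $\bar\xi=0$, and

$$\int S_0:\nabla\xi\,dx=0. \tag{5.1}$$

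Given $\varphi\ne0$, choose the basis with $\psi_1=\varphi/\|\varphi\|_5$. By (5.1), the tensor $-\sigma(\varphi,\varphi)$ acts on the test fields exactly as $\|\varphi\|_5^2\sum_{n\ge2}\sigma(\psi_n,\psi_n)$ does. Both $\sigma(\varphi,\varphi)$ and its negative therefore have cost at most $C\|\varphi\|_5^2$. Polarization, after rescaling the two arguments to have equal norms, gives

$$\operatorname{cost}\big(\pm\sigma(\varphi,\psi)\big)\le C\|\varphi\|_5\|\psi\|_5. \tag{5.2}$$

Now fix $\chi\in C_c^\infty(B)$ equal to $1$ on $\frac12B$. For $k\in\mathbb R^3$ put $P(k)=k_3k-|k|^2e_3$, so that $U[e^{k\cdot x}]=e^{k\cdot x}P(k)$. For a scalar $w\in C_c^\infty(\frac12B)$, the exponentials cancel in

$$t^{-2}\sigma\big(we^{tk\cdot x},\ \chi e^{-tk\cdot x}\big).$$

This expression is a quadratic polynomial in $t$ with leading coefficient $w\,P(k)\otimes P(k)$. Taking its second difference at $t=1,2,3$ and using (5.2), we find

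$$\operatorname{cost}\big(w\,P(k)\otimes P(k)\big)\le C_k\|w\|_{C^5}.$$

As $k$ ranges over the cylinder $k_1^2+k_2^2=1$, the vector $P(k)$ takes every value $(y_1,y_2,-1)$. The tensor squares of these vectors span the symmetric matrices. Expanding $S$ in a fixed basis of six such squares completes the proof. ∎

The next lemma is classical; the last step of its proof is Belinfante's symmetrization.

**LEMMA 5.2.** *Let $G$ be smooth, balanced, and compactly supported in an open cube of side $r$. There is a smooth symmetric $S$, compactly supported in the same cube, such that $\nabla\cdot S=G$ and $[S]_{5,r}\le Cr[G]_{6,r}$.*

*Proof.* By scaling, take the unit cube. A test function $w$ with zero integral is the divergence of a test field whose $C^6$ norm is at most $C\|w\|_{C^6}$. To see this, fix $\omega\in C_c^\infty(0,1)$ with integral one, and put $w_1=\int w\,dx_1$ and $w_2=\int w_1\,dx_2$. Integrate the three terms of

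$$w=\big(w-\omega(x_1)w_1\big)+\omega(x_1)\big(w_1-\omega(x_2)w_2\big)+\omega(x_1)\omega(x_2)w_2$$

in $x_1$, $x_2$, and $x_3$, respectively.

Thus $G_i=\partial_jA_{ij}$, with summation over repeated indices. Since $G$ has zero torque, $\int(A_{ij}-A_{ji})=0$. Hence $\frac12(A_{ij}-A_{ji})=\partial_lb_{ijl}$, with $b_{ijl}=-b_{jil}$. The tensor

$$S_{ij}=\tfrac12(A_{ij}+A_{ji})+\partial_l(b_{ilj}+b_{jli})$$

has the required properties. ∎

### 5.2. The Upper Bounds

By Vitali's lemma, $\Omega$ is covered by balls $B_i=B(x_i,r_i)$, $i\ge0$, with $r_i=d(x_i)/100$, such that the balls $\frac15B_i$ are disjoint. The balls $8B_i$ lie in $\Omega$ and have bounded overlap. Intersecting ones have comparable radii. Choose a partition of unity $\chi_i\in C_c^\infty(2B_i)$ with $\chi_i\ge0$ and $[\chi_i]_{6,r_i}\le C$.

We say that $B_i$ belongs to *generation* $l$ if $2^{-l-1}<r_i\le2^{-l}$. Generation $l$ has at most $C4^l$ balls. Within one generation, the balls $200B_i$ have bounded overlap.

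**PROPOSITION 5.3.** *Let $F\in C^\infty(\bar\Omega)$ be balanced. For every $\delta\in(0,1]$ there is a symmetric $S^\delta\in C_c^\infty(\Omega)$ such that*

$$\operatorname{cost}(S^\delta)\le C\|F\|_{L^1(\partial\Omega)}\log(1/\delta)+C_F,\qquad\|F-\nabla\cdot S^\delta\|_*\le C_F\delta^{3/2}.$$

*Here $C$ depends only on $\Omega$, and $C_F$ only on $\Omega$ and $F$.*

*Proof.* We first split $F$ into balanced local pieces. This is the chain argument of [9], with rigid fields in place of constants.

A Lipschitz domain is a John domain. Thus each $x_j$ can be joined to the center of $B_0$ by a curve in $\Omega$ whose points $y$ satisfy $|y-x_j|\le Cd(y)$. From the balls meeting this curve, select a chain with distinct indices $j=i_0,i_1,\dots,i_n=0$ in which consecutive balls intersect. Then

$$2B_j\subset C_1B_i\qquad\text{for every index }i\text{ in the chain of }j, \tag{5.3}$$

where $C_1$ depends only on $\Omega$.

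If $B_i$ meets $B_{i'}$, then $2B_i\cap2B_{i'}$ contains a ball of radius $\min(r_i,r_{i'})$. Let $\omega_{ii'}$ be a translate and dilate of a fixed nonnegative bump function, supported inside that ball. For an integrable field $w$, put $\Pi_{ii'}w=\omega_{ii'}k$, where $k\in\mathcal R$ is uniquely determined by requiring $w-\omega_{ii'}k$ to be balanced. By scaling,

$$[\Pi_{ii'}w]_{6,r_i}\le Cr_i^{-3}\|w\|_{L^1}\qquad\text{if }\operatorname{supp}w\subset C_1B_i. \tag{5.4}$$

For the chain of $j$, put

$$w_j^0=\chi_jF,\qquad w_j^l=\Pi_{i_{l-1}i_l}(\chi_jF)\quad(1\le l\le n),\qquad w_j^{n+1}=\Pi_{00}(\chi_jF).$$

Then

$$\chi_jF-\Pi_{00}(\chi_jF)=\sum_{l=0}^n(w_j^l-w_j^{l+1}).$$

The $l$th term is balanced and compactly supported in $2B_{i_l}$; assign it to the index $i_l$. Let $G_i$ be the sum of all terms assigned to $i$. Apart from $\chi_iF$, these terms lie in a fixed finite-dimensional subspace of $C_c^\infty(2B_i)^3$. By (5.3) and (5.4), the sum converges absolutely and

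$$[G_i]_{6,r_i}\le[\chi_iF]_{6,r_i}+Cr_i^{-3}\int_{\Omega\cap C_1B_i}|F|\,dx\le Ca_i,$$

where

$$a_i=r_i^{-2}\int_{\partial\Omega\cap200B_i}|F|\,ds+C_Fr_i.$$

The last inequality uses the smoothness of $F$ and the fact that $\partial\Omega\cap200B_i$ has area comparable to $r_i^2$.

The $L^1$ norms of the terms assigned to $i$ add up to at most $C_Fr_i^3$. Hence the double sum may be rearranged. Since $F$ is balanced, $\Pi_{00}F=0$, and we obtain

$$F=\sum_iG_i.$$

Apply Lemma 5.2 in the cube circumscribed about $2B_i$, which is contained in $4B_i$. It gives $G_i=\nabla\cdot S_i$ with $[S_i]_{5,r_i}\le Ca_ir_i$. Lemma 5.1, applied in $8B_i$, then gives

$$\operatorname{cost}(S_i)\le Ca_ir_i^2.$$

The sum of these bounds over generation $l$ is at most

$$C\|F\|_{L^1(\partial\Omega)}+C_F2^{-l}.$$

Therefore $S^\delta=\sum_{r_i\ge\delta}S_i$ satisfies the first estimate.

Finally, $F-\nabla\cdot S^\delta$ is the divergence of $\sum_{r_i<\delta}S_i$. This tensor is bounded by $C_F\delta$ and supported where $d\le104\delta$. Its $L^2$ norm is therefore at most $C_F\delta^{3/2}$, which gives the second estimate. ∎

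*Proof of the upper bounds in Theorem 3.2.* For (e), take $S=0$ in Theorem 4.1.

Suppose that $M(f)=0$. Let $F$ be balanced, with $F-f$ neutral. Theorem 4.1 and Proposition 5.3, with $\delta=\nu^{2/3}$, give

$$m_+(\nu)\le C\|F\|_{L^1(\partial\Omega)}\log(1/\nu)+C_F,\qquad0<\nu\le1.$$

This proves (d). For (b), divide by $\log(1/\nu)$, let $\nu\to0$, and then take the infimum over $F$.

Suppose now that $M=M(f)\ne0$, and place the origin on the axis. Put $k=e_3\times x$ and $b=M/\|k\|^2$. Then $M(f-bk)=0$. By Lemma 3.1 and Proposition 5.3, there is a symmetric $S'$ with

$$\operatorname{cost}(S')=O(\log(1/\nu)),\qquad\|f-bk-\nabla\cdot S'\|_*=O(\nu).$$

Next, $k=\nabla\cdot A$ for $A=\operatorname{diag}(-x_1x_2,\ x_1x_2,\ 0)$. Put

$$S''=b\sum_{r_i\ge\delta}\chi_iA.$$

Lemma 5.1 gives

$$\operatorname{cost}(S'')\le C|b|\sum_{r_i\ge\delta}r_i\le C|M|/\delta.$$

Also $\|bk-\nabla\cdot S''\|_*\le\|bA-S''\|\le C|M|\delta^{1/2}$. Theorem 4.1, applied to $S'+S''$, yields

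$$m_+(\nu)\le C\Big(\frac{|M|}\delta+\frac{M^2\delta}{\nu^2}\Big)+O(\log(1/\nu)).$$

The choice $\delta=\nu|M|^{-1/2}$ proves (a). ∎

### 5.3. Remarks

*Comparison with unheated flow.* Let $u_0\ne0$ be a smooth steady Euler flow compactly supported in $\Omega$, as constructed in [10]. Take $f=-\Delta u_0$ and $h=g=0$. Without heating, $(u,T)=(u_0/\nu,0)$ is a solution, and $\mathcal E(u)=\nu^{-2}\|\nabla u_0\|^2$. This force is balanced and vanishes on the wall. By Theorem 3.2(d), a suitable periodic source for each $\nu\le1$ keeps $\mathcal E$ bounded independently of $\nu$ for all weak solutions.

*The planar case.* In two dimensions $W=\{0\}$, as observed in [15]. The proof of Theorem 4.1 with $S=0$ applies without change and gives $m_+(\nu)=0$ for every force. The positive lower bounds are thus a three-dimensional effect.

*Penalized functionals.* Suppose that $\gamma$ times the time average of $\|Q\|^2$ is added to (1.4). Every source in $\mathcal Q$ is bounded, so the worst-case optimal value tends to $m_+(\nu)$ as $\gamma\to0$ with $\nu$ fixed. We have not estimated the size of the sources or the rate of this convergence.

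*Other classes of controls.* The lower bounds use only (2.1) with horizontal test fields. They therefore apply to stationary solutions and remain valid when boundary heating is also allowed. The upper bounds use time-dependent sources distributed through the container. We have not shown that stationary sources, or sources confined to a prescribed subdomain, achieve the same orders.
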